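# A Sharp Volume Threshold for Escaping Local Minima in Equality Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how strong a bounded perturbation must be to drive the projected gradient flow out of a region of small volume. The known escape theorem for biased perturbations requires an amplitude above the largest value of the vector field on a ball containing the region of attraction. We replace this requirement by a threshold κρ, where κ bounds the average eigenvalue of the Hessian and ρ is the radius of a ball with the same volume as the closure of the region. Above the threshold, a random bias with a small dither produces escape from every initial point in an explicit expected time, except with a probability that is exponentially small in the dimension. For affine constraints, the threshold is optimal among all perturbations, including the constant. Nonlinear constraints contribute a mean curvature term and, if there are more than two, a dimensional factor. A related inequality bounds the exit rate of Langevin dynamics from below, uniformly as the temperature tends to zero.**

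## I. Introduction

Perturbed first-order methods often leave narrow local minima and remain near wide ones. Feng, Zhang, and Lavaei [7] studied this behavior under equality constraints by adding a signal $w(t)$ to a flow $\dot x=U_\alpha(x)$ taken from [14]. They call $w$ $(\delta,\epsilon)$-biased if, on each time interval of length $\delta$, its component along some fixed unit vector is at least $\epsilon$. Suppose that the region of attraction of a local minimum lies in the ball of radius $r$ around it, and let $E$ be the supremum of $\|U_\alpha\|$ on that ball. Their Theorem 1 states that the trajectory leaves the region within time $\delta$ if $\delta(\epsilon-E)>2r$. This result has three limitations. One long or steep direction makes $E$ large. The trajectory may return immediately after leaving. Finally, as shown in Section II, the region is never bounded when constraints are present and the feasibility gain $\alpha$ is positive.

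Other escape criteria rely on a nearby dominant minimum or on one-point convexity after smoothing [6], [11]. The least amplitude with which some control can leave a basin is the intensity of attraction of Meyer and McGehee [13]. Yu and Wang [15] identify it with the safety threshold for bounded noise and note that escape probabilities require further hypotheses. For Langevin dynamics, hitting times are bounded through a restricted Cheeger constant in [16], while the exit rate from a fixed well is exponentially small at low temperature [12]. The trace of the Hessian serves in [1] to select flat points within a set of minimizers. To our knowledge, a sharp escape threshold in terms of the volume of the region has not been obtained before.

We establish such a threshold. Suppose first that the feasible set is an affine space of dimension $d$. A random bias of norm at most $\epsilon$ then fails with probability at most $(\kappa\rho/\epsilon)^d$, up to a factor that can be made arbitrarily close to one. No perturbation of amplitude below $\kappa\rho$ can be guaranteed to work. The result bounds both the exit time and the frequency of later visits, needs no convexity, and extends to nonlinear constraints. The ratio $E/(\kappa\rho)$ can be exponentially large in $d$. The bias is drawn at random because a statement about all biased perturbations cannot go below the gradient threshold (Remark 3).

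Several ideas in the proofs are borrowed. Bounding the Hessian determinant by the trace at minimizers of tilted functions is the Alexandrov–Bakelman–Pucci method. Brendle [3], [4] developed it on submanifolds, where codimension two also plays a special role. Detecting critical points through the volume of small-gradient sets is the Kac–Rice method [2], which is used in [8] to show that a random field simplifies a random landscape. Our treatment of negative curvature adapts the coupling argument of Jin et al. [10], which has a Riemannian version in [5].

Section II sets up the model, and Section III constructs the perturbation and examines feasibility. The main theorem is proved in Section IV. Section V treats Langevin dynamics, and Section VI discusses wide minima and the optimality of the threshold. Sections VII and VIII contain examples and concluding remarks.

## II. Dynamical System Model and Regions of Attraction

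Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=0, \tag{1}$$
where $g=(g_1,\dots,g_m)^T$ has Jacobian $J$ and $d=n-m\ge1$. The unconstrained case $m=0$ is allowed.

**Assumption 1.** *The functions $f$ and $g$ are of class $C^2$, and $J(x)$ has rank $m$ at every $x$.*

The feasible set $M$ is then a closed $d$-dimensional submanifold. Put $J^+=J^T(JJ^T)^{-1}$ and $P=I-J^+J$, so that $P(x)$ is the orthogonal projector onto $T_xM$ for $x\in M$. The unperturbed dynamics is
$$\dot x=U_\alpha(x):=-P(x)\nabla f(x)-\alpha J^+(x)g(x),\qquad \alpha\ge0. \tag{2}$$
Since $JU_\alpha=-\alpha g$, its solutions satisfy $g(x(t))=e^{-\alpha t}g(x(0))$.

For a feasible equilibrium $x^*$, let $R_\alpha$ be the set of points whose trajectories converge to $x^*$. The *feasible region of attraction* $R=R_\alpha\cap M$ does not depend on $\alpha$.

**Proposition 1.** *If $m\ge1$ and $\alpha>0$, then $R_\alpha$ is unbounded.*

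*Proof.* Differentiating $JU_\alpha=-\alpha g$ at $x^*$ gives $J(x^*)DU_\alpha(x^*)=-\alpha J(x^*)$. Thus $J(x^*)$ vanishes on every generalized eigenspace except that of $-\alpha$, and so it does not vanish on the stable subspace. By the stable manifold theorem, $R_\alpha$ contains an infeasible point.

The backward trajectory of this point lies in $R_\alpha$. If $R_\alpha$ were bounded, the trajectory would exist for all negative times, and $\|g\|$ would be unbounded on a bounded set. □

For $\alpha=0$ we have $R_0=R$, which a trajectory can leave merely by losing feasibility. We therefore measure regions inside $M$.

For $b\in\mathbb R^n$, define the tilted objective $f_b(x)=f(x)-\langle b,x\rangle$. Its gradient and Hessian on $M$ are
$$G_b=P(\nabla f-b),\qquad H_b=P\Big(\nabla^2f+\sum_i\lambda_i\nabla^2g_i\Big)P,$$
where $\lambda=-(J^+)^T(\nabla f-b)$. Differentiating $G_b=\nabla f-b+J^T\lambda$ shows that $H_b=P\,DG_b\,P$. Moreover,
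$$\operatorname{tr}H_b=\Delta_Mf_b=\Delta_Mf-\langle b,h\rangle,$$
where $\Delta_M$ is the Laplace–Beltrami operator and $h=\Delta_Mx$ is the mean curvature vector.

We write $\operatorname{vol}$ for $d$-dimensional volume and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. The set of points of $M$ at Euclidean distance at most $s$ from a set $S$ is denoted by $S^s$, and $M(z,s)=\{z\}^s$.

**Definition 1.** *Fix an amplitude $\epsilon>0$ and a nonempty bounded open subset $V$ of $M$. The volume radius of $V$ is $\rho=(\operatorname{vol}V/\omega_d)^{1/d}$. Let $\kappa>0$ and $\chi\ge0$ satisfy $\Delta_Mf\le d\kappa$ and $\|h\|\le d\chi$ on $V$, and set*
$$\bar\kappa=\kappa+\epsilon\chi,\qquad D=\sup_Vf-\inf_Vf+\epsilon\operatorname{diam}V .$$

For $\|b\|\le\epsilon$, the oscillation of $f_b$ on $V$ is at most $D$, and
$$\operatorname{tr}H_b\le d\bar\kappa\quad\text{on }V. \tag{3}$$
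For affine constraints we take $\chi=0$, so that $\bar\kappa=\kappa$.

## III. Random Bias and Its Effect on Constraints

A signal $w$ can enter the dynamics in projected or additive form:
$$\dot x=U_\alpha(x)+P(x)w(t), \tag{4}$$
$$\dot x=U_\alpha(x)+w(t). \tag{5}$$
Both belong to the general perturbed model of [7], whose escape theorem concerns (5). They coincide when $m=0$. System (4) preserves feasibility exactly. We assume that its feasible solutions exist for all $t\ge0$.

**Definition 2.** *A random vector $b$ is $(\epsilon,c)$-spread if $\|b\|\le\epsilon$ and, for each $x\in M$, the vector $P(x)b$ has a density on $T_xM$ bounded by $c/(\omega_d\epsilon^d)$.*

Necessarily $c\ge1$. For affine constraints, the uniform distribution on the tangent ball of radius $\epsilon$ has $c=1$. The next construction needs no information about the constraints except their number.

**Lemma 1.** *Let $n'=\max\{n,d+2\}$, and let $b$ consist of the first $n$ coordinates of a uniform point on the sphere of radius $\epsilon$ in $\mathbb R^{n'}$. Then $b$ is $(\epsilon,c)$-spread, where $c=1$ if $m\le2$. In general $c^{1/d}\le\sqrt{en/d}$, and $c^{1/d}\to1$ as $m/d\to0$.*

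*Proof.* Put $j=n'-d-2\ge0$. The projection of the uniform point onto any $d$-dimensional subspace has the density
$$\frac{\omega_j}{\omega_{d+j}\,\epsilon^d}\Big(1-\frac{\|v\|^2}{\epsilon^2}\Big)^{j/2},\qquad\|v\|<\epsilon,$$
where $\omega_0=1$. Hence we may take $c=\omega_d\omega_j/\omega_{d+j}$, which equals one for $j=0$.

For $j>0$, the unit ball of $\mathbb R^{d+j}$ contains the product of balls of radii $\sqrt{d/(d+j)}$ and $\sqrt{j/(d+j)}$. This gives $c\le(1+j/d)^{d/2}(1+d/j)^{j/2}$, which implies the remaining claims. □

Our perturbation is
$$w(t)=b+\eta u_k\qquad\text{for }t\in[k\tau,(k+1)\tau),\quad k=0,1,\dots \tag{6}$$
Here $b$ is $(\epsilon,c)$-spread and is drawn once. The vectors $u_k$ are uniform in the unit ball of $\mathbb R^n$, and all these vectors are independent. Whenever $\|b\|>\eta$, the signal is $(\delta,\|b\|-\eta)$-biased for every $\delta$.

Solutions of (5) become infeasible. To decide whether they have left $R_\alpha$, we need the following estimate.

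**Proposition 2.** *Let $x^*$ be a local minimum and an isolated stationary point of (1), and suppose that $R$ is bounded. There is a constant $C_0$ such that, whenever $\alpha\ge C_0$, $z_0\in R_\alpha$ and $\|g(z_0)\|\le1/C_0$,*
$$\operatorname{dist}(z_0,R)\le C_0\|g(z_0)\|.$$

*Proof.* The point $x^*$ is asymptotically stable for the flow on $M$, so $R$ is open in $M$ and invariant in both time directions. Take a ball that contains all points within distance one of $R$. On this ball, let $L>0$ be a Lipschitz constant of $U_0$ and let $C_1>0$ bound $\|J^+\|$. Set $C_0=\max\{2L,4C_1\}$.

Let $z(t)\to x^*$ solve (2) with $z(0)=z_0$. For large $t_1$, there is a point of $R$ within $O(e^{-\alpha t_1})$ of $z(t_1)$. Let $y(t)\in R$ be the solution of $\dot y=U_0(y)$ through that point at time $t_1$. As long as $\|z-y\|\le1$, Grönwall's inequality in backward time gives, for $0\le t\le t_1$,
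$$\|z(t)-y(t)\|\le O(e^{(L-\alpha)t_1})+C_1\|g(z_0)\|\int_0^{t_1}\alpha e^{(L-\alpha)t'}dt' .$$
The last term is at most $2C_1\|g(z_0)\|\le1/2$. For large $t_1$, the estimate therefore persists down to $t=0$. Letting $t_1\to\infty$ proves the claim. □

## IV. Escaping Regions of Small Volume

Let $\Omega\subset V$ be a nonempty compact set. The main example is the closure of a feasible region of attraction, or of a union of such regions. Choose tolerances $\theta\in(0,1]$ and $p\in(0,1/2]$, and set
$$\gamma=\frac{\theta^2\bar\kappa}{16},\qquad \tau=\frac1\gamma\log\frac{256n}{p}. \tag{7}$$
Note that $\gamma\tau>6$.

**Definition 3.** *A length $s>0$ is admissible if $\Omega^{2s}\subset V$ and the following hold for all $\|b\|\le\epsilon$, $z\in\Omega^s$ and $x,x'\in M(z,s)$:*

- *(A1) The image of $M(z,s)$ under $x\mapsto P(z)(x-z)$ contains the closed ball of radius $s/2$ in $T_zM$, and*
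$$\|x-x'\|\le2\|P(z)(x-x')\|,\qquad\|P(x)-P(x')\|\le\frac{\theta}{16s}\|x-x'\|.$$
- *(A2) We have $\|H_b(x)-H_b(z)\|\le1/(16\tau)$ and*
$$\|P(z)(G_b(x)-G_b(x'))-H_b(z)(x-x')\|\le\frac{\|x-x'\|}{16\tau}.$$

Every sufficiently small $s$ is admissible. Indeed, $M$ is locally a $C^2$ graph over $T_zM$, uniformly for $z$ in a compact set, and $P$ is $C^1$. This gives (A1) and the estimate $(I-P(z))(x-x')=O(s\|x-x'\|)$. Condition (A2) then follows from $H_b=P\,DG_b\,P$ and the uniform continuity of $DG_b$ on compact sets.

Fix an admissible $s$ and put
$$\eta=\frac{\sqrt p\,s}{2\tau},\qquad T_0=\frac{8D\tau^2}{s^2}. \tag{8}$$
Condition (A1) implies $\rho\ge s/2$. Hence $\eta\le\theta^2\bar\kappa\rho/96$, so the dither is a small fraction of the threshold.

Let $\mathcal B=\mathcal B_0\cup\mathcal B_1$ be the union of the following compact subsets of $\{\|b\|\le\epsilon\}$:

- $b\in\mathcal B_0$ if $f_b|_M$ has a degenerate critical point in $\Omega$;
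- $b\in\mathcal B_1$ if some $z\in\Omega^s$ satisfies $\|G_b(z)\|\le\gamma s$ and $H_b(z)\succeq-2\gamma I$.

We first show that these biases are rare.

**Lemma 2.** *If $b$ is $(\epsilon,c)$-spread, then $\mathbb P(b\in\mathcal B)\le c\,(e^{2\theta}\bar\kappa\rho/\epsilon)^d$.*

*Proof.* Let $Z_b(a)=\operatorname{vol}\{x\in V:\|G_b(x)\|\le a\}$. Since $G_b(x)=G_0(x)-P(x)b$, Definition 2 and Fubini's theorem give
$$\mathbb E Z_b(a)\le c\,\omega_d(a\rho/\epsilon)^d\qquad\text{for all }a>0. \tag{9}$$

Take $b\in\mathcal B_1$ and a corresponding point $z$. On $T_zM$, put $H=H_b(z)$ and $K=H+\theta\bar\kappa I$. The eigenvalues of $H$ are at least $-2\gamma\ge-\theta\bar\kappa/2$. Therefore
$$K\succeq\tfrac12\theta\bar\kappa I,\qquad\|Hv\|\le\|Kv\|,\qquad\det K\le(e^\theta\bar\kappa)^d,$$
where the last bound follows from (3) and the inequality of arithmetic and geometric means.

Set $a=\theta\bar\kappa s/4$. The ellipsoid $\{v\in T_zM:\|Kv\|\le a\}$ lies in the ball of radius $s/2$. Let $S\subset M(z,s)\subset V$ be its preimage under $x\mapsto P(z)(x-z)$. This map is 1-Lipschitz and, by (A1), sends $S$ onto the ellipsoid. Thus
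$$\operatorname{vol}S\ge\omega_d\,a^d(e^\theta\bar\kappa)^{-d}.$$
For $x\in S$, conditions (A1) and (A2) yield
$$(1-\theta/16)\|G_b(x)\|\le\|P(z)G_b(x)\|\le\gamma s+a+\frac{s}{16\tau}\le(1+\theta/2)a .$$
It follows that $\|G_b\|\le e^\theta a$ on $S$, so $Z_b(e^\theta a)\ge\omega_d\,a^d(e^\theta\bar\kappa)^{-d}$. Markov's inequality and (9) give the asserted bound for $\mathcal B_1$.

Now take $b\in\mathcal B_0$, with a degenerate critical point $z$, and let $H$ be the restriction of $H_b(z)$ to $T_zM$. In the coordinate $v=P(z)(x-z)$, we have $\|G_b(x)\|=\|Hv\|+o(\|v\|)$. Fix $\mu>0$. For small $a$, every nearby $x$ with $\|(|H|+\mu I)v\|\le a/2$ satisfies $\|G_b(x)\|\le a$. Hence
$$\liminf_{a\to0}\frac{Z_b(a)}{a^d}\ge\frac{2^{-d}\omega_d}{\det(|H|+\mu I)} .$$
Letting $\mu\to0$ shows that the left side is infinite. By (9) and Fatou's lemma, $\mathbb P(b\in\mathcal B_0)=0$. □

To treat (4) and (5) together, we consider Lipschitz curves $y(t)\in M$ that satisfy
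$$\dot y=-G_b(y)+\eta P(y)u_k+q(t),\qquad\|q(t)\|\le\frac{\eta}{64\sqrt n}, \tag{10}$$
almost everywhere on each window $[k\tau,(k+1)\tau)$. Feasible solutions of (4) with the signal (6) correspond to $q=0$.

**Lemma 3.** *Let $\|b\|\le\epsilon$ and $z\in\Omega$, and suppose that $H_b(z)$ has an eigenvalue below $-\gamma$. Let $S$ be a measurable subset of the unit ball of $\mathbb R^n$. Suppose that, for each $u_0\in S$, some solution of (10) with $y(0)=z$ remains in $M(z,s)$ on $[0,\tau]$. Then $\mathbb P(u_0\in S)\le1/2$.*

*Proof.* Let $-\mu<-\gamma$ be the least eigenvalue of $H=H_b(z)$, with unit eigenvector $v\in T_zM$. Suppose that $S$ contains $u$ and $u'=u-av$ with $a>1/(2\sqrt n)$. Let $y,y'$ be corresponding solutions, with errors $q,q'$, and put $\xi=P(z)(y-y')$. Then $\xi(0)=0$ and $\dot\xi=-H\xi+\eta av+\psi$, where
$$\begin{aligned}\psi={}&-\big[P(z)(G_b(y)-G_b(y'))-H(y-y')\big]+\eta P(z)(P(y)-P(y'))u'\\&+\eta aP(z)(P(y)-P(z))v+P(z)(q-q').\end{aligned}$$
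By (A1), (A2) and $\eta\le s/\tau$, each of the first two terms has norm at most $\|\xi\|/(8\tau)$. Each of the last two has norm at most $\eta a/16$. Thus
$$\|\psi\|\le\frac{\|\xi\|}{4\tau}+\frac{\eta a}{8}.$$

Put $\varphi(t)=\eta a(e^{\mu t}-1)/\mu$ and $Q=\sup_{0<t\le\tau}\|\xi(t)\|/\varphi(t)$, which is finite because $\xi$ is Lipschitz. We have $\|e^{-tH}\|\le e^{\mu t}$ and $e^{\mu(t-t')}\varphi(t')\le\varphi(t)$ for $0\le t'\le t$. Variation of constants therefore gives
$$\|\xi(t)-\varphi(t)v\|\le\int_0^te^{\mu(t-t')}\|\psi(t')\|\,dt'\le\Big(\frac Q4+\frac18\Big)\varphi(t).$$
This implies first that $Q\le3/2$, and then that $\|\xi(\tau)\|\ge\varphi(\tau)/2$. Using $(e^t-1)/t\ge e^{t/2}$ together with (7) and (8), we obtain
$$\|\xi(\tau)\|\ge\tfrac12\eta a\tau e^{\gamma\tau/2}=4\sqrt n\,as>2s .$$
This is impossible, since $y(\tau),y'(\tau)\in M(z,s)$.

Consequently, every line parallel to $v$ meets $S$ in a set of diameter at most $1/(2\sqrt n)$. Fubini's theorem gives $\mathbb P(u_0\in S)\le\omega_{n-1}/(2\sqrt n\,\omega_n)\le1/2$. □

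We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, let $b$ be $(\epsilon,c)$-spread, and choose the parameters as in (7) and (8). Then*
$$\mathbb P(b\in\mathcal B)\le c\left[e^{2\theta}\Big(\frac{\kappa\rho}{\epsilon}+\chi\rho\Big)\right]^d. \tag{11}$$
*For each fixed $b\notin\mathcal B$ with $\|b\|\le\epsilon$, the dynamics (4) with the signal (6) has the following properties.*

*(i) From every $x(0)\in\Omega$, the expected time to leave $\Omega$ is at most $T_0$.*

*(ii) For every $x(0)\in M$ and every $N\ge1$,*
$$\frac1N\sum_{k=0}^{N-1}\mathbb P\big(x(k\tau)\in\Omega\big)\le p+\frac{T_0}{2N\tau}.$$

*(iii) If the dither is omitted, so that $w\equiv b$, then for almost every $x(0)\in M$ the trajectory lies outside $\Omega$ at all sufficiently large times.*

*Proof.* Inequality (11) is Lemma 2. We prove (i) and (ii) for any solution $y$ of (10) whose restriction to $[0,k\tau]$ is a measurable function of $u_0,\dots,u_{k-1}$ for every $k$.

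Put $\mathcal D=\frac12(\|G_b(y)\|^2+\|\dot y\|^2)$. Since $\|\dot y+G_b(y)\|\le\sqrt2\,\eta$,
$$\frac{d}{dt}f_b(y)=\langle G_b(y),\dot y\rangle=\tfrac12\|\dot y+G_b(y)\|^2-\mathcal D\le\eta^2-\mathcal D. \tag{12}$$
Let $t_k$ be the first time in window $k$ at which $\|y(t)-y(k\tau)\|=s$, or the end of the window if there is no such time. Call the window *dissipative* if
$$y(k\tau)\in\Omega\qquad\text{and}\qquad\int_{k\tau}^{t_k}\mathcal D\,dt\ge\frac{s^2}{2\tau}.$$

Condition on $u_0,\dots,u_{k-1}$, and suppose that $z=y(k\tau)\in\Omega$. We claim that the window is dissipative with probability at least $1/2$. By the Cauchy–Schwarz inequality, it is dissipative whenever $y$ reaches distance $s$ from $z$. If $H_b(z)$ has an eigenvalue below $-\gamma$, the claim thus follows from Lemma 3.

Otherwise, (A2) gives $H_b\succeq-2\gamma I$ on $M(z,s)\subset\Omega^s$. Because $b\notin\mathcal B_1$, we have $\|G_b\|>\gamma s$ on this set. A trajectory that stays in it for the whole window has $\int\mathcal D\,dt\ge\tau\gamma^2s^2/2\ge s^2/(2\tau)$. This proves the claim.

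Let $N$ be a bounded stopping index, meaning that the event $\{k<N\}$ is determined by $u_0,\dots,u_{k-1}$. Let $S_N$ count the dissipative windows with $k<N$. If $S_N>0$, integrate (12) from the start of the first such window to the time $t_k$ of the last one. The trajectory is in $V$ at both times, so
$$S_N\frac{s^2}{2\tau}\le D+N\eta^2\tau .$$
This inequality also holds if $S_N=0$. Combining it with the claim and (8) gives
$$\mathbb E\,\#\{k<N:y(k\tau)\in\Omega\}\le2\,\mathbb ES_N\le\frac{T_0}{2\tau}+p\,\mathbb EN. \tag{13}$$
For constant $N$, this is (ii).

Next let $N_*$ be the first $k$ with $y(k\tau)\notin\Omega$, and take $N=\min\{N_*,j\}$. The left side of (13) then equals $\mathbb EN$. Using $p\le1/2$ and letting $j\to\infty$, we get $\tau\,\mathbb EN_*\le T_0$, which proves (i).

For (iii), the dynamics is the gradient flow of $f_b$ on $M$. Since $b\notin\mathcal B$, every critical point in $\Omega$ is nondegenerate and has a negative Hessian eigenvalue. In particular, there are finitely many of them.

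A trajectory that visits $\Omega$ at arbitrarily large times has a limit point $z\in\Omega$. All limit points of a gradient trajectory are critical. The trajectory must converge to $z$, since otherwise it would have limit points on all small spheres around this isolated critical point. By the stable manifold theorem, the points attracted to $z$ lie in a countable union of $C^1$ submanifolds of dimension less than $d$. They therefore form a null set. □

**Remark 1.** *As $V$ decreases to $\Omega$ and $\theta\to0$, the bound (11) tends to $c(\kappa\rho/\epsilon+\chi\rho)^d$, with all quantities evaluated on $\Omega$. For affine constraints the threshold is thus $\epsilon>\kappa\rho$. For one or two nonlinear constraints and $\chi\rho<1$, it is $\epsilon>\kappa\rho/(1-\chi\rho)$. The proof uses the rank condition only on $M$.*

**Remark 2.** *Suppose that the Hessians of $f$ and $g$ are locally Lipschitz. The errors in (A2) are then linear in $s$, so $s=c_0\min\{\theta,1/\tau\}$ is admissible for some $c_0>0$ independent of $\theta$ and $p$. For example, let $m=0$, let $\nabla^2f$ be $L_3$-Lipschitz on $V$, and let $\zeta_0=\operatorname{dist}(\Omega,\mathbb R^n\setminus V)$. The choice $s=\min\{\zeta_0/3,1/(16L_3\tau)\}$ gives*
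$$T_0=8D\max\{9\tau^2/\zeta_0^2,\;256L_3^2\tau^4\}.$$
*The dimension enters this formula explicitly only through the logarithm in $\tau$.*

**Remark 3.** *Let $m=0$ and $z\in R\setminus\{x^*\}$. The signal $w\equiv\nabla f(z)$ is $(\delta,\|\nabla f(z)\|)$-biased and makes $z$ an equilibrium. A theorem covering all biased signals therefore cannot have a threshold below $\sup_R\|\nabla f\|$. This quantity and $\kappa\rho$ are not ordered in general. However, $\mathcal B$ lies in the ball of radius $\sup_V\|\nabla f\|+\gamma s$, so (i)–(iii) also hold for every bias of larger norm, up to $\epsilon$.*

The same threshold applies to the additive dynamics when $\alpha$ is large, although $R_\alpha$ is then unbounded for $m\ge1$.

**Theorem 2.** *Let $x^*$ and $R$ be as in Proposition 2. In the setting of Theorem 1, suppose that $R^{2\zeta}\subset\Omega$ for some $\zeta>0$ and that $\bar\kappa\rho\le\epsilon$. There is a constant $C$, depending only on $f,g,\epsilon,R,\zeta$, with the following property. If $\alpha\ge C(1+\sqrt n/\eta)$, $b\notin\mathcal B$ and $x(0)\in R$, then the solution of (5) with the signal (6) leaves $R_\alpha$ in expected time at most $T_0$. Until it leaves, $\|g(x(t))\|\le C/\alpha$.*

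*Proof.* Let $t_*\le\infty$ be the first time at which $\operatorname{dist}(x(t),R)=\zeta$. Up to this time, the trajectory lies in a fixed compact set. Since $\|w\|\le2\epsilon$, the equation $\dot g=-\alpha g+Jw$ gives $\|g(x)\|=O(1/\alpha)$. Here and below, the implied constants depend only on the listed data.

For large $\alpha$, the trajectory is in a tubular neighborhood of $M$ up to time $t_*$. Write $x=y+J(y)^T\mu$, where $y$ is the nearest feasible point. The pair $(y,\mu)$ is a $C^1$ function of $x$, and $\|x-y\|+\|\mu\|=O(1/\alpha)$. Differentiating and applying $P(y)$ gives
$$P(y)\dot x=\Big(I+P(y)\sum_i\mu_i\nabla^2g_i(y)\Big)\dot y .$$
On the other hand, $P(y)J^+(y)=0$ implies
$$\alpha P(y)J^+(x)g(x)=O(\alpha\|x-y\|\,\|g(x)\|)=O(1/\alpha).$$
Substituting (5), we conclude that
$$\dot y=P(y)\big(w-\nabla f(y)\big)+O(1/\alpha).$$

For $C$ large enough, $y$ therefore satisfies (10) and $\|x-y\|\le\zeta$ up to time $t_*$. In particular, $y\in\Omega$ up to that time. Continue $y$ beyond $t_*$ with $q=0$. The proof of Theorem 1(i) applies to this curve and gives $\mathbb Et_*\le\tau\,\mathbb EN_*\le T_0$.

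Finally, for $C$ large enough we have $C_0\|g(x(t_*))\|<\min\{1,\zeta\}$. Proposition 2 then shows that $x(t_*)\notin R_\alpha$. □

## V. Escape under Langevin Dynamics

When the dither is Brownian, the estimates need no modulus of continuity for the Hessian. In this section $f$ and $g$ are smooth. Given $b$ and a temperature $\sigma>0$, let $X_t$ be the diffusion on $M$ with generator
$$\mathcal L_b=\sigma\Delta_M-\langle G_b,\nabla_M\,\cdot\,\rangle .$$
Let $t_V$ be its exit time from $V$. The *exit rate* $\nu_b$ is the bottom of the Dirichlet spectrum of $-\mathcal L_b$ on $V$.

**Theorem 3.** *If $b$ is $(\epsilon,c)$-spread, then for all $\sigma>0$ and $\nu\ge0$,*
$$\mathbb P(\nu_b\le\nu)\le c\left[\frac\rho\epsilon\Big(\bar\kappa+\frac{\sigma d\chi^2}{2}+\frac{2\nu}{d}\Big)\right]^d. \tag{14}$$
*If $X_0$ is independent of $b$ and has a density $q_0\in L^2(V)$, then*
$$\mathbb P(t_V>t\mid b)\le\|q_0\|_{2}\,(\operatorname{vol}V)^{1/2}\,e^{D/(2\sigma)-\nu_bt}. \tag{15}$$

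The proof follows the classical route from a logarithmic Sobolev inequality to a lower bound on a Schrödinger operator [9], and then averages over the bias.

**Lemma 4** (Theorem 1 in [4])**.** *Let $\Sigma$ be a compact $d$-dimensional submanifold without boundary of a Euclidean space, with mean curvature vector $h$. Every smooth positive function $F$ on $\Sigma$ satisfies*
$$\int F\Big(\log F+d+\frac d2\log4\pi\Big)-\int\frac{\|\nabla_\Sigma F\|^2}{F}-\int F\|h\|^2\le\Big(\int F\Big)\log\int F .$$

*Proof of Theorem 3.* A direct computation gives
$$-e^{-f_b/(2\sigma)}\mathcal L_b\,e^{f_b/(2\sigma)}=\mathcal H_b:=-\sigma\Delta_M+\frac{\|G_b\|^2}{4\sigma}-\frac12\Delta_Mf_b .$$
With Dirichlet conditions on $V$, the survival probability equals $\langle q_0e^{f_b/(2\sigma)},e^{-t\mathcal H_b}e^{-f_b/(2\sigma)}\rangle$. The spectral theorem and the Cauchy–Schwarz inequality give (15). Moreover, $\nu_b$ is the infimum of $\langle\psi,\mathcal H_b\psi\rangle$ over $\psi\in C_c^\infty(V)$ with $\int\psi^2=1$.

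To apply Lemma 4, choose a smooth proper function $\phi:M\to[0,\infty)$ that vanishes on $V$, and a regular value $r^2>0$ of $\phi$. The manifold
$$\Sigma=\{(x,u)\in M\times\mathbb R:\phi(x)+u^2=r^2\}$$
is compact, has no boundary, and contains $V\times\{r\}$ as an open subset. Given $\beta>0$, apply the lemma to the dilation of $\Sigma$ by $2/\sqrt{\sigma\beta}$. Approximating the rescaled density $\psi^2$ by positive functions, we obtain
$$\sigma\beta\int\|\nabla_M\psi\|^2\ge\int\psi^2\log\psi^2+d+\frac d2\log(\pi\sigma\beta)-\frac{\sigma\beta d^2\chi^2}{4}.$$

Put $I_b=\int_Ve^{-\beta\|G_b\|^2/(4\sigma)}$. Jensen's inequality gives
$$\int\psi^2\Big(\log\psi^2+\frac{\beta\|G_b\|^2}{4\sigma}\Big)\ge-\log I_b .$$
Combining the last two bounds with (3) and taking the infimum over $\psi$ yields
$$\beta\Big(\nu_b+\frac{d\bar\kappa}{2}+\frac{\sigma d^2\chi^2}{4}\Big)\ge d+\frac d2\log(\pi\sigma\beta)-\log I_b .$$
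Choose $\beta$ so that $2/\beta=\bar\kappa+\sigma d\chi^2/2+2\nu/d$. If $\nu_b\le\nu$, the left side is at most $d$, and so $I_b\ge(\pi\sigma\beta)^{d/2}$.

By Definition 2 and a Gaussian integral on each tangent space,
$$\mathbb EI_b\le c\,(\rho/\epsilon)^d(4\pi\sigma/\beta)^{d/2}.$$
Markov's inequality now gives (14). □

For affine constraints, $c=1$ and $\epsilon=4\kappa\rho$, the exit rate exceeds $d\kappa/2$ with probability at least $1-2^{-d}$, whatever the temperature. By (15), the mean exit time from a uniform initial point is then at most $(2+D/\sigma)/(d\kappa)$. Without the bias, the exit time from a well grows exponentially in $1/\sigma$ [12].

## VI. Wide Local Minima and Optimality of the Threshold

Because the signal (6) is bounded, it does not dislodge a trajectory from a sufficiently wide minimum. We record the standard inward-pointing criterion (compare Proposition 2.9 in [15]).

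**Proposition 3.** *Suppose that $\langle G_0(x),x-x^*\rangle\ge\mu r^2$ for all $x\in M$ with $\|x-x^*\|=r$. If $\sup_t\|w(t)\|<\mu r$, then $M(x^*,r)$ is forward invariant under (4).*

*Proof.* At such points $x$, we have $\frac12\frac d{dt}\|x-x^*\|^2\le-\mu r^2+r\sup_t\|w(t)\|<0$. □

An amplitude above the threshold of Theorem 1 and below $\mu r-\eta$ thus separates the two kinds of minima. The two bounds meet in the following example.

**Theorem 4.** *Let $d\ge1$, $m\ge0$, $\kappa>0$ and $0<r<\rho_0$. There is a smooth problem with $m$ affine constraints and a nondegenerate local minimum $x^*=0$ such that $\Delta_Mf\le d\kappa$ everywhere, $R$ is an open $d$-dimensional ball of radius $\rho_0$, and the following hold for $x(0)=0$.*

*(i) No signal with $\sup_t\|w(t)\|<\kappa r$ takes the solution of (4) out of $R$, or the solution of (5) with $\alpha>0$ out of $R_\alpha$.*

*(ii) If $b$ is uniform in the tangent ball of radius $\epsilon\ge\kappa\rho_0$ and $\eta<\kappa r$, then under the signal (6) these solutions never leave with probability at least $((\kappa r-\eta)/\epsilon)^d$.*

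*Proof.* Write $x=(x',x'')\in\mathbb R^d\times\mathbb R^m$ and set $g(x)=x''$. Choose a smooth nonincreasing function $\phi$ on $[0,\infty)$ that equals one on $[0,r]$ and is positive exactly on $[0,\rho_0)$. Define
$$f(x)=\kappa\int_0^{\|x'\|}u\,\phi(u)\,du .$$
With $u=\|x'\|$, we have $\Delta_Mf=\kappa\,(d\,\phi(u)+u\phi'(u))\le d\kappa$.

In both models, $\dot x'=-\kappa\phi(\|x'\|)x'+w'$, where $w'$ is the tangential part of $w$. Hence $R=\{\|x'\|<\rho_0,\ x''=0\}$, and $R_\alpha=\{\|x'\|<\rho_0\}$ for $\alpha>0$. Proposition 3, applied to $x'$ with $\mu=\kappa$, proves (i). Part (ii) follows by applying (i) on the event $\|b\|<\kappa r-\eta$. □

Letting $r\to\rho_0$ and $\theta\to0$ shows that, for affine constraints, both the threshold and the limiting probability bound of Remark 1 are optimal in every dimension. Part (i) also covers signals chosen by feedback with full knowledge of $f$. In the terminology of [13], the intensity of attraction of an unconstrained minimum with a bounded basin is at most $\kappa\rho$, evaluated on the closure of the basin, and the constant one cannot be lowered.

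## VII. Examples

*An elongated region.* Let $m=0$, $1\le A\le2^n$, and
$$f(x)=nA^2\big(1-\cos(x_1/A)\big)+\sum_{i=2}^n(1-\cos x_i).$$
The region of attraction of the origin is $R=(-\pi A,\pi A)\times(-\pi,\pi)^{n-1}$. Theorem 1 of [7] requires $\epsilon>E\ge nA$.

Take $\Omega=\overline R$, $V=2R$ and $\theta=1/4$. We may use $\kappa=2$. Since $[-\pi,\pi]^n$ lies in a ball of radius $\pi\sqrt n$, we have $\rho\le2\pi\sqrt n\,A^{1/n}\le4\pi\sqrt n$. By (11), the amplitude $\epsilon=83\sqrt n$ succeeds with probability at least $1-2^{-n}$. By Remark 2, the expected exit time is polynomial in $n$ and $A$. The amplitude is reduced by a factor of order $A\sqrt n$.

*Many minima under a nonlinear constraint.* Consider the constraint $x_1=\frac12\sum_{i\ge2}x_i^2$, which for $n=2$ is the one used in the experiments of [7]. Its principal curvatures are at most one, so we may take $\chi=1$, and Lemma 1 gives $c=1$.

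Let $\Omega$ be the union of the closed feasible regions of attraction of $K$ local minima. Suppose that each has a bounded neighborhood in $M$ of volume radius at most $\rho_0$ on which $\Delta_Mf\le d\kappa$, and let $V$ be the union of these neighborhoods. Run (4) from any feasible point, and switch the signal off at time $k\tau$, where $k$ is uniform in $\{0,\dots,N-1\}$. By Theorem 1(ii), the flow then converges to one of these $K$ minima with probability at most
$$K\big[e^{2\theta}(1+\kappa/\epsilon)\rho_0\big]^{n-1}+p+\frac{T_0}{2N\tau}.$$
When the bracket is at most $1/2$, a single bias avoids exponentially many minima at once.

## VIII. Conclusion

We have shown that the volume of a region and the average Hessian eigenvalue on it control the amplitude needed for escape. A random bias attains the resulting threshold, which is optimal for affine constraints. The analysis gives explicit bounds on exit times and return frequencies, as well as a Langevin exit rate that does not degenerate at low temperature.

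Some cases remain open. The additive model is covered only for large $\alpha$ and feasible initial points. For nonlinear constraints the bound is informative only when $c^{1/d}\chi\rho<1$, and we do not claim that its dependence on the curvature or the codimension is optimal. The optimal escape time near the threshold is also unknown.
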